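# A lower bound for Schur-complement-free preconditioning of three-by-three block saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many preconditioners for the three-by-three block saddle-point problem avoid Schur complements by solving with polynomials in the blocks, such as $A+\alpha^{-1}B^\top B$ and $\beta I+\alpha^{-1}CC^\top$. For the two-by-two problem, one such solve reaches any tolerance in exact arithmetic. We prove that with three blocks no method of this kind and of bounded degree converges at a rate independent of the data. Fix $D$, and let each step be a product or an exact solve with an arbitrary polynomial of degree at most $D$ in the blocks, whose coefficients may depend on all the data. For every large $\kappa$ there is a system with $\operatorname{cond}(A)\leqslant\kappa$ and $\operatorname{cond}(B),\operatorname{cond}(C)\leqslant2$ on which reducing the residual of the zero initial guess tenfold takes more than $\kappa^{c}$ steps, where $c=c(D)>0$. If the solves are restricted to nonnegative combinations of Gram-type terms, as in the examples above, the worst-case number of steps for a tolerance $\varepsilon\leqslant1/10$ has the exact order $\sqrt\kappa\log(1/\varepsilon)$, with constants depending on $D$.

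**Keywords:** three-by-three block saddle-point problem; Schur complement; preconditioning; lower bound; noncommutative polynomial

**MSC 2020:** 65F08, 65F10, 65Y20, 16S10

## 1. Introduction

Quadratic programs and mixed finite element discretizations in electromagnetics and fluid dynamics lead to linear systems of the form

$$
\mathcal A\mathrm u=\begin{pmatrix}A&B^\top&0\\B&0&C^\top\\0&C&0\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=\begin{pmatrix}f\\g\\h\end{pmatrix}\equiv b,\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite, and $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{p\times m}$ have full row rank. A recent account of such systems is given in [4]. The sign of the second block row is often reversed, which does not change the residual norm.

Huang and Ma [11] studied the preconditioner

$$
P_{BD}=\operatorname{diag}(A,\ S,\ CS^{-1}C^\top),\qquad S=BA^{-1}B^\top,\tag{1.2}
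$$

and Xie and Li [20] gave triangular variants. These need only a few iterations, but they contain nested Schur complements. The shift-splitting preconditioner of Cao [5] also leads to a nested inverse.

A second group of methods uses only sparse matrices formed directly from the blocks. Li and Xiong [13] proposed, for the sign-reversed system,

$$
P_{NBT}=\begin{pmatrix}A&B^\top&0\\-B&\alpha I&-C^\top\\0&0&\beta I+\alpha^{-1}CC^\top\end{pmatrix}.\tag{1.3}
$$

It requires solves with $A+\alpha^{-1}B^\top B$ and $\beta I+\alpha^{-1}CC^\top$, and its stationary iteration converges for all $\alpha,\beta>0$. The APSS preconditioner [17], the block diagonal preconditioner of [1], and the preconditioner of [3] with an identity middle block are of the same type. Greif [10] approximates the nested Schur complement by a BFBt formula.

The question behind this work is whether a better choice of sparse matrices and parameters can match the data-independent convergence of (1.2). There are reasons to expect so. For the two-by-two problem, the augmented Lagrangian matrix $A+\alpha^{-1}B^\top B$ achieves this [9]. In optimal control, the matching strategy of Pearson and Wathen [15] replaces a Schur complement by a product of sparse factors at the cost of a constant. For (1.1), one could try matrices that couple the blocks, such as $BB^\top+\alpha C^\top C$, as well as higher products, indefinite or nonsymmetric combinations, and parameters that change at every step.

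We show that, when the degree is bounded, none of these choices succeeds on all systems (Theorem 2.1). For the positive combinations used in (1.3) we also determine the worst-case order of the number of steps (Theorem 2.2).

The closest earlier results are of two kinds. Lower bounds of order $\sqrt\kappa\log(1/\varepsilon)$ are known for matrix-vector products; see Nemirovsky [14] and, for randomized methods, Dereziński, Epperly and Meyer [7]. Arjevani and Shamir [2] prove such a bound when two parties may also solve with their own matrices. These models exclude solves that combine all the data, and such solves are the main difficulty here. In algebra, Reutenauer [16] proved that nested inverses are necessary in exact formulas for the inverse of a generic noncommutative matrix. A theorem about exact formulas does not settle our question. The augmented Lagrangian method, for example, removes a nested inverse by letting a parameter tend to zero. We need an estimate that is uniform in all coefficients, including such limits.

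The paper is organized as follows. Section 2 defines the class of methods, states the main results and proves the upper bound. Section 3 constructs a family of systems and locates the singularities of all block polynomials on it. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Schur-complement-free methods

We regard $\mathbb C^n$, $\mathbb C^m$ and $\mathbb C^p$ as three different spaces. A *word* is a composable product of the factors $A,B,B^\top,C,C^\top$, and its degree is the number of factors. The empty word is the identity. A *block polynomial* is a complex linear combination of words with a common domain and a common target space.

A *surrogate* is a nonsingular block polynomial that maps one of the three spaces to itself. It is *positive* if it is a nonnegative combination of words of the forms $w^\top w$ and $w^\top Aw$, where $w$ is a word.

**Schur-complement-free computation of degree $D$.** Start from the vectors $f,g,h$. In each step, take a linear combination $v$ of the available vectors in one space, and add to the list one of the following:

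(1) $Mv$, where $M$ is a block polynomial of degree at most $D$;

(2) $M^{-1}v$, where $M$ is a surrogate of degree at most $D$.

The outputs $x,y,z$ are linear combinations of the available vectors. The computation is *positive* if all the surrogates in steps of type (2) are positive.

Arithmetic is exact. All coefficients may change from step to step and may depend in any way on $A,B,C$ and $b$. In particular, inner products, eigenvalues and optimal parameters are free. One iteration of GMRES with (1.3), started from zero, consists of a fixed number of steps of a positive computation of degree 2.

Put $\mathrm{RES}=\|b-\mathcal A\mathrm u\|_2/\|b\|_2$ for the output $\mathrm u$. Let $\mathcal K(\kappa)$ be the set of systems (1.1), of all dimensions and with $b\neq0$, in which

- the eigenvalues of $A$ lie in $[1/\kappa,1]$;
- the singular values of $B$ and $C$ lie in $[1,2]$.

Let $N_D(\kappa,\varepsilon)$ be the supremum over $\mathcal K(\kappa)$ of the least number of steps in a computation of degree $D$ with $\mathrm{RES}\leqslant\varepsilon$. Define $N_D^+(\kappa,\varepsilon)$ in the same way for positive computations.

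**Theorem 2.1.** *For every $D\geqslant2$ there are $c(D)>0$ and $\kappa(D)$ such that*

$$
N_D(\kappa,1/10)>\kappa^{c(D)}\qquad\text{for all }\kappa\geqslant\kappa(D).
$$

**Theorem 2.2.** *For every $D\geqslant2$ there are $c_1(D)>0$ and $\kappa(D)$ such that, for all $\kappa\geqslant\kappa(D)$ and $0<\varepsilon\leqslant1/10$,*

$$
c_1(D)\sqrt\kappa\log(1/\varepsilon)\leqslant N_D^+(\kappa,\varepsilon)\leqslant c_2\sqrt\kappa\log(1/\varepsilon),
$$

*where $c_2$ is an absolute constant.*

Thus, consider any preconditioner whose application takes a bounded number of steps of bounded degree. However its parameters are chosen, the worst-case iteration count of GMRES or flexible GMRES on $\mathcal K(\kappa)$ grows at least like a power of $\kappa$.

**Remark 2.1.** Three blocks are needed for this conclusion. For the two-by-two system $Ax+B^\top y=f$, $Bx=g$, the vectors

$$
x_\alpha=(A+\alpha^{-1}B^\top B)^{-1}(f+\alpha^{-1}B^\top g),\qquad y_\alpha=\alpha^{-1}(Bx_\alpha-g)\tag{2.1}
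$$

tend to the solution as $\alpha\to0$. Hence one positive solve reaches any tolerance.

It is also essential that $C$ be rectangular. If $C$ is square, as in [13, Example 4.1], then $y$, $x$ and $z$ are obtained in this order from three solves, with $CC^\top$, $A$ and $CC^\top$.

*Proof of the upper bound in Theorem 2.2.* For given $z$, solve the first two block equations of (1.1) for $x$ and $y$. The remaining residual is $\tilde h-Xz$, where

$$
X=CS^{-1}C^\top,\qquad \tilde h=h+CS^{-1}g-CS^{-1}BA^{-1}f.
$$

The spectrum of $S$ lies in $[1,4\kappa]$, so that of $X$ lies in $[1/(4\kappa),4]$. Since $\|S^{-1/2}BA^{-1}\|_2\leqslant\sqrt\kappa$, we can write $\tilde h=h_1+X^{1/2}h_2$ with $\|h_1\|_2\leqslant3\|b\|_2$ and $\|h_2\|_2\leqslant\sqrt\kappa\|b\|_2$.

Let $k=\lceil\sqrt\kappa\rceil$, let $T_{2k+1}$ be the Chebyshev polynomial, and put

$$
R_1(\lambda)=(-1)^k\frac{T_{2k+1}(\sqrt\lambda/2)}{(2k+1)\sqrt\lambda/2}.
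$$

This polynomial has degree $k$ and $R_1(0)=1$. On $[0,4]$ it satisfies $|R_1|\leqslant1$ and $\sqrt\lambda|R_1|\leqslant2/(2k+1)$. Hence $\|R_1(X)\tilde h\|_2\leqslant4\|b\|_2$.

A shifted Chebyshev polynomial $R_2$ of degree $O(\sqrt\kappa\log(1/\varepsilon))$ satisfies $R_2(0)=1$ and $|R_2|\leqslant\varepsilon/8$ on the spectrum of $X$. The vector $z$ defined by $\tilde h-Xz=R_2(X)R_1(X)\tilde h$ therefore gives $\mathrm{RES}\leqslant\varepsilon/2$. Computing $z$, $x$ and $y$ requires $O(\sqrt\kappa\log(1/\varepsilon))$ two-by-two solves and products with $C$ and $C^\top$. Replace each solve by (2.1). By continuity, $\mathrm{RES}\leqslant\varepsilon$ for small $\alpha$. □

## 3. Spectral properties of the surrogates

We construct systems depending on a parameter $t$ such that $CS^{-1}C^\top$ is singular at a very small imaginary value of $t$. We then show that surrogates rarely have singularities so close to the origin.

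Fix $D\geqslant2$. Put $L=D+1$, let $\nu$ be the least power of two with $\nu\geqslant2L$, and put $q=\nu^{D+2}$. The index $l$ runs over $0,\dots,\nu-1$. The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $D$.

### 3.1. A family of systems

A *fiber* consists of

- numbers $b_l=b_0+\tau l\in[1,2]$, where $\tau>0$;
- real symmetric $q\times q$ matrices $W_l$ and $W_l'$ with spectra in $[1/\nu,2/\nu]$.

Put $\omega_l=(-1)^l\binom{D+1}{l}/(2^{D+2}\nu)$, which is zero for $l>D+1$. The standard formulas for finite differences give

$$
\sum_l\omega_lb_l^k=0\quad(0\leqslant k\leqslant D),\qquad
\sigma:=\sum_l\frac{\omega_l}{b_l}=\frac{(D+1)!\,\tau^{D+1}}{2^{D+2}\nu\, b_0\cdots b_{D+1}}\gtrsim\tau^{D+1}.\tag{3.1}
$$

Let $E$ be the space of tuples $(x_l,x_l')_l$ with $x_l,x_l'\in\mathbb R^q$. For $\kappa\geqslant2$ and a parameter $t$, define

$$
\begin{gathered}
B(x_l,x_l')_l=(b_lx_l,b_lx_l')_l,\qquad C(x_l,x_l')_l=\sum_lx_l,\qquad G(x_l,x_l')_l=\sum_lx_l',\\
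C^*z=(W_lz,\ t\omega_lz)_l,\qquad G^*z=(t\omega_lz,\ W_l'z)_l,\qquad A=\kappa^{-1}I+\tfrac14G^*G.
\end{gathered}\tag{3.2}
$$

For real $t\in[-1,1]$ the matrices

$$
\Gamma_l=\begin{pmatrix}W_l&t\omega_lI\\t\omega_lI&W_l'\end{pmatrix}
$$

are positive definite. In the inner product on $E$ defined by $\operatorname{diag}(\Gamma_l^{-1})$, the operator $B$ is self-adjoint, and $C^*,G^*$ are the adjoints of $C,G$. Both $CC^*=\sum_lW_l$ and $GG^*=\sum_lW_l'$ have spectra in $[1,2]$. In an orthonormal basis, (3.2) therefore gives real blocks $A,B,C$ that satisfy the bounds defining $\mathcal K(\kappa)$. Here $n=m=2\nu q$ and $p=q$.

We continue to use the coordinates of (3.2). In them all blocks are affine in $t$, so they are defined for complex $t$ as well. By (3.1),

$$
CB^kG^*=GB^kC^*=0\quad(0\leqslant k\leqslant D),\qquad CB^{-1}G^*=GB^{-1}C^*=\sigma tI.\tag{3.3}
$$

Consequently the nested Schur complement is

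$$
X(t)=CB^{-1}AB^{-1}C^*=\kappa^{-1}Q+\tfrac14\sigma^2t^2I,\qquad Q=\sum_lb_l^{-2}W_l,\tag{3.4}
$$

and the spectrum of $Q$ lies in $[1/4,2]$.

Now let $M$ be a block polynomial of degree at most $D$, and substitute $A=\kappa^{-1}I+\frac14G^*G$ in it. By (3.3), every term that contains both $C$ and $G$ vanishes. If $M$ acts on the third space, it is therefore independent of $t$.

Suppose that $M$ acts on the first or second space, each of which is a copy of $E$. Put $\Theta=(B-b_0I)/\tau$ and

$$
U=(C^*,\Theta C^*,\dots,\Theta^DC^*,\ G^*,\Theta G^*,\dots,\Theta^DG^*).
$$

Let $V$ be the block column with entries $C,C\Theta,\dots,C\Theta^D,G,G\Theta,\dots,G\Theta^D$. Since $CB^kC^*=\sum_lb_l^kW_l$, and similarly for $G$, we have

$$
M(t)=\pi(B)+U\begin{pmatrix}\gamma&0\\0&\gamma'\end{pmatrix}V.\tag{3.5}
$$

Here $\pi$ is a scalar polynomial of degree at most $D$. It is obtained from $M$ by setting $A=\kappa^{-1}I$ and $C=0$, so it is the same for all fibers. The matrices $\gamma$ and $\gamma'$ are $L\times L$ block matrices. Their entries are noncommutative polynomials of degree at most $D$ in $W=(W_l)$ and in $W'=(W_l')$, respectively, and they do not depend on $t$.

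The last term of (3.5) has rank at most $2Lq<\dim E$. Hence $\pi\neq0$ whenever $M$ is nonsingular for some $t$.

**Lemma 3.1.** *Suppose that the numbers $\Lambda_l=\pi(b_l)$ satisfy*

$$
\nu^{-D}\leqslant|\Lambda_l|\leqslant\nu^D.\tag{3.6}
$$

*With $a_l=(1,l,\dots,l^D)^\top$, put*

$$
H=\sum_l\Lambda_l^{-1}a_la_l^\top\otimes W_l,\qquad Y=\gamma(I+H\gamma)^{-1},
$$

*and define $H',Y'$ in the same way from $W',\gamma'$. If $Y$ and $Y'$ exist and have norms at most $\varrho$, then $M(t)$ is nonsingular in a disc $|t|<r_0$ with $r_0\gtrsim1/\varrho$.*

*Proof.* Put $\Omega=\sum_l\Lambda_l^{-1}\omega_la_la_l^\top\otimes I$, so that $\|\Omega\|_2\lesssim1$. The matrix $V\pi(B)^{-1}U$ has diagonal blocks $H,H'$ and off-diagonal blocks $t\Omega$. By (3.5),

$$
\det M(t)=\det\pi(B)\,\det(I+H\gamma)\,\det(I+H'\gamma')\,\det\begin{pmatrix}I&t\Omega Y'\\t\Omega Y&I\end{pmatrix}.
$$

The last factor is nonzero when $|t|\,\|\Omega\|_2\,\varrho<1$. □

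### 3.2. An estimate uniform in the coefficients

We next bound $Y$ independently of the coefficients of $\gamma$. In this subsection the entries of the symmetric matrices $W_l$ are indeterminates. The norm $\|\cdot\|$ of a scalar, vector or matrix polynomial in these entries is the largest modulus of its coefficients.

We use the following result of Derksen and Makam [8]; see also [12].

> Let $K_0,\dots,K_\nu$ be complex $s\times s$ matrices. Suppose that there are no invertible matrices $P_1,P_2$ for which all the $P_1K_jP_2$ have a common $i\times k$ zero block with $i+k>s$. Then, for every $s'\geqslant s$, there are complex $s'\times s'$ matrices $X_j$ with $\det\sum_jK_j\otimes X_j\neq0$.

If $s\leqslant q/2$, the same hypothesis gives

$$
\det\Bigl(K_\nu\otimes I+\sum_lK_l\otimes W_l\Bigr)\not\equiv0\tag{3.7}
$$

for real symmetric $W_l$ of order $q$. Indeed, take $s'=q/2$. We may assume that $X_\nu$ is invertible, and then that $X_\nu=I$. A nonzero polynomial in complex matrices does not vanish identically on Hermitian matrices. So there is a Hermitian tuple $(X_l)$ such that the determinant is nonzero both at $(X_l)$ and at $(\overline X_l)$. The matrices $X_l\oplus\overline X_l$ are simultaneously similar to real symmetric matrices, which proves (3.7).

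Let $\mathcal P$ be the space of $\mathbb C^q$-valued polynomials in the entries of $W$. Each $W_l$ acts on $\mathcal P$ by multiplication. For a finite-dimensional subspace $\mathcal W\subset\mathcal P$, put

$$
\mathcal W^+=\mathcal W+\sum_lW_l\mathcal W,\qquad e(\mathcal W)=\dim\mathcal W^+-\nu\dim\mathcal W.
$$

This count is modelled on the Schreier–Lewin formula for modules over a free algebra; see [6].

**Lemma 3.2.** *We have $e(\mathcal W^+)\leqslant e(\mathcal W)\leqslant\dim\mathcal W$. If $0<\dim\mathcal W\leqslant q/2$, then $e(\mathcal W)\geqslant1$.*

*Proof.* The inequality $e(\mathcal W)\leqslant\dim\mathcal W$ is immediate. Since $W_l\mathcal W\subset\mathcal W^+$, we also have

$$
\dim\mathcal W^{++}\leqslant\dim\mathcal W^++\nu(\dim\mathcal W^+-\dim\mathcal W),
$$

which is the inequality $e(\mathcal W^+)\leqslant e(\mathcal W)$.

Suppose that the last assertion fails. Take a counterexample of least dimension $s$, with basis $w_1,\dots,w_s$. The $(\nu+1)s$ vectors $w_j$ and $W_lw_j$ span a space of dimension at most $\nu s$, so they satisfy $s$ independent linear relations. These relations say that a matrix of the form in (3.7) annihilates the nonzero polynomial vector $(w_1;\dots;w_s)$. Its determinant therefore vanishes identically.

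By (3.7), after a change of the relations and of the basis there is a common $i\times k$ zero block with $i+k>s$. Thus $i$ independent relations involve only $s_1=s-k$ basis vectors, where $1\leqslant s_1<i\leqslant s$. The span $\mathcal W_1$ of these vectors satisfies

$$
\dim\mathcal W_1^+\leqslant(\nu+1)s_1-i<\nu s_1.
$$

This contradicts the minimality of $s$. □

The next lemma is the main step of the paper.

**Lemma 3.3.** *Assume (3.6). Let $\gamma$ be any $L\times L$ matrix of noncommutative polynomials of degree at most $D$ in $W$, and let $P=\det(I+H\gamma)$. Then $P\neq0$ and*

$$
\|\gamma\operatorname{adj}(I+H\gamma)\|\lesssim\|P\|.
$$

*The implied constant does not depend on $\gamma$ or on the $\Lambda_l$.*

*Proof.* We have $P(0)=1$, so $P\neq0$. Let $\xi=(\xi_0;\dots;\xi_D)\in\mathcal P^L$ be a column of $\operatorname{adj}(I+H\gamma)$, and put $\eta=\gamma\xi$. The degrees of $\xi$ and $\eta$ are bounded in terms of $D$, and $\xi+H\eta$ is $P$ times a coordinate vector.

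Suppose that the estimate fails. After normalization, we obtain a sequence of data $(\gamma,\Lambda,\xi,\eta)$ with

$$
\eta=\gamma\xi,\qquad\|\xi\|+\|\eta\|=1,\qquad\xi+H\eta\to0.
$$

The coefficients of $\gamma$ may be unbounded along this sequence. We therefore pass to the limit in subspaces rather than in $\gamma$.

For each member of the sequence, put

$$
\mathcal W_0=\operatorname{span}\{\xi_0,\dots,\xi_D\},\qquad\mathcal W_{j+1}=\mathcal W_j^+.
$$

Since $\gamma$ has degree at most $D$, all the $\eta_i$ lie in $\mathcal W_D$. The spaces $\mathcal W_0,\dots,\mathcal W_D$ lie in one fixed finite-dimensional subspace of $\mathcal P$. After passing to a subsequence, each $\mathcal W_j$ has constant dimension $d_j$ and converges in a Grassmannian to a space $\mathcal V_j$. We may also assume that $\Lambda$, $\xi$ and $\eta$ converge, and from now on these letters denote the limits.

Put $\mathcal V_{-1}=0$ and $d_{-1}=0$. Lemma 3.2 and passage to the limit give

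$$
\mathcal V_j^+\subset\mathcal V_{j+1},\qquad d_{j+1}\leqslant\nu d_j+L\qquad(-1\leqslant j<D).\tag{3.8}
$$

In particular, $d_D\leqslant L\nu^{D+1}\leqslant q/2$. Moreover $\xi_i\in\mathcal V_0$, $\eta_i\in\mathcal V_D$ and $\xi=-H\eta$. The normalization then forces $\eta\neq0$.

Let $j\geqslant-1$ be the largest index for which $\mathcal V_j$ does not contain all the $\eta_i$. Then $j<D$. Put

$$
\mathcal U=\mathcal V_j+\operatorname{span}\{\eta_0,\dots,\eta_D\}\subset\mathcal V_{j+1}.
$$

Choose a basis $u_1,\dots,u_k$ of $\mathcal U$ modulo $\mathcal V_j$, where $k\geqslant1$. By (3.8), the $\nu k$ vectors $W_lu_a$ span $\mathcal U^++\mathcal V_{j+1}$ modulo $\mathcal V_{j+1}$. We show that they satisfy $L$ independent relations modulo $\mathcal V_{j+1}$.

There are nonzero polynomials $\psi_1,\dots,\psi_k$ of degree at most $D$ such that

$$
\sum_{i=0}^Dl^i\eta_i\equiv\sum_{a=1}^k\psi_a(l)u_a\pmod{\mathcal V_j}.
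$$

Let $\varphi$ be any polynomial of degree at most $D$, and combine the block rows of $H\eta=-\xi$ using its coefficients. Since $\xi_i\in\mathcal V_{j+1}$ and $W_l\mathcal V_j\subset\mathcal V_{j+1}$, we get

$$
\sum_l\sum_{a=1}^k\Lambda_l^{-1}\varphi(l)\psi_a(l)\,W_lu_a\in\mathcal V_{j+1}.\tag{3.9}
$$

If all the coefficients in (3.9) vanish, then $\varphi\psi_1$ has $\nu>2D$ zeros, and hence $\varphi=0$. So (3.9) gives an $L$-dimensional space of relations. Together with (3.8), this yields

$$
\dim\mathcal U^+\leqslant d_{j+1}+\nu k-L\leqslant\nu(d_j+k)=\nu\dim\mathcal U.
$$

But $0<\dim\mathcal U\leqslant q/2$, so this contradicts Lemma 3.2. □

To turn Lemma 3.3 into a pointwise bound, we use a quantitative form of the grid argument of Schwartz [18].

**Lemma 3.4.** *Let $P\neq0$ be a complex polynomial of degree at most $\Delta$ in $s$ real variables. Let each variable run over $K\geqslant2$ equally spaced points of a fixed interval, including its endpoints. Then $|P|\geqslant c_0K^{-s\Delta}\|P\|$ on all but a fraction $s\Delta/K$ of the grid. The constant $c_0>0$ depends only on $s$, $\Delta$ and the intervals.*

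*Proof.* Let $s=1$. Lagrange interpolation at any $\Delta+1$ grid points bounds $\|P\|$ by a constant times $K^\Delta$ times the largest of the corresponding values of $|P|$. Hence at most $\Delta$ points are exceptional.

For $s>1$, regard $P$ as a polynomial in the last variable. Apply the induction hypothesis to its coefficient of largest norm, and then apply the case $s=1$ to the last variable. □

## 4. Lower bounds for the number of steps

Put $d=2\nu qD$. Given a computation and $r>0$, call a fiber *$r$-regular* if every surrogate used in the computation is nonsingular on that fiber for all complex $|t|<2r$.

The next lemma turns regularity into slow convergence. Its proof uses the classical Blaschke product estimate for rational functions; see [19].

**Lemma 4.1.** *Let $\mathcal F$ be a finite set of fibers with $\sigma\geqslant\sigma_0>0$. Let $0<r\leqslant1$, $\kappa\geqslant2$ and $N\geqslant1$, and assume that*

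$$
\vartheta:=\frac{3}{\sigma_0r\sqrt\kappa}\leqslant\frac12.
$$

*There is a system in $\mathcal K(\kappa)$ with the following property. It is a direct sum of systems (3.2), in which every fiber of $\mathcal F$ occurs. If a computation of degree $D$ on this system has at most $N$ steps, and at least half of the fibers are $r$-regular for it, then*

$$
\mathrm{RES}\geqslant\tfrac16\exp\bigl(-5\vartheta(Nd+2)\bigr).\tag{4.1}
$$

*Proof.* Put $k=Nd+2$. For each fiber choose a real unit eigenvector $v$ of the matrix $Q$ in (3.4), with eigenvalue $\lambda$. Put

$$
t_*=2\mathrm i\sqrt{\lambda/\kappa}\big/\sigma,
$$

so that $|t_*|\leqslant\vartheta r$. Let $\mathcal R$ be the set of rational functions of degree at most $k$ with no pole in $|t|<2r$.

*Step 1: choice of the values of $t$.* We construct nodes $t_j\in[-r,r]$ and positive weights $\mu_j$ with sum 1 such that

$$
\sum_j\mu_j|R(t_j)|^2\geqslant\tfrac12\mathrm e^{-10\vartheta k}|R(t_*)|^2\qquad\text{for all }R\in\mathcal R.\tag{4.2}
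$$

Substitute $t=r(\zeta+\zeta^{-1})/2$ with $|\zeta|\leqslant1$. The point $t_*$ corresponds to a point $\zeta_*$ of modulus $\rho$, where $\mathrm e^{-\vartheta}\leqslant\rho<1$. As a function of $\zeta$, each $R\in\mathcal R$ has at most $k$ poles in the closed unit disc, and they all lie in $|\zeta|\leqslant1/3$.

Multiply $R$ by the Blaschke product that has these poles as its zeros. Each Blaschke factor has modulus 1 on the unit circle. At $\zeta_*$ its modulus is at least

$$
\frac{3\rho-1}{3-\rho}\geqslant\exp\Bigl(-\frac{4(1-\rho)}{3\rho-1}\Bigr)\geqslant\mathrm e^{-5\vartheta}.
$$

The Poisson formula and the Cauchy–Schwarz inequality now give

$$
\int|R|^2\,\mathrm d\mu\geqslant\mathrm e^{-10\vartheta k}|R(t_*)|^2,
$$

where $\mu$ is the image on $[-r,r]$ of the Poisson probability measure at $\zeta_*$.

Every $R\in\mathcal R$ can be written as a polynomial of degree at most $k$ divided by $\prod_{i=1}^k(1-s_it)$, with $|s_i|\leqslant1/(2r)$. With normalized numerators, these functions form a compact subset of $C[-r,r]$, on which $\int|R|^2\,\mathrm d\mu$ is bounded away from zero. A sufficiently fine Riemann sum therefore satisfies (4.2).

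*Step 2: the system.* Take the direct sum of the systems (3.2), each written in an orthonormal basis, over all fibers and all their nodes $t_j$. On each summand use the right-hand side

$$
\bigl(0;\ 0;\ \sqrt{\mu_j/|\mathcal F|}\;v\bigr).
$$

Then $\|b\|_2=1$, and the system belongs to $\mathcal K(\kappa)$.

*Step 3: the output is rational in $t$.* Fix a computation, and with it all its coefficients. It acts on each summand separately, with the same coefficients on all of them. On an $r$-regular fiber, run it with the right-hand side $(0;0;v)$ and a variable $t$, and let $z(t)$ be its third output. The actual third output on the summand with node $t_j$ is $\sqrt{\mu_j/|\mathcal F|}\,z(t_j)$.

In the coordinates of (3.2), each block polynomial has degree at most $D$ in $t$. The determinant and the adjugate of each surrogate have degree at most $d$. By induction on the steps, $z(t)$ is a polynomial vector of degree at most $Nd$ divided by the product of these determinants. It follows from (3.4) that

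$$
R(t)=v^\top\bigl(v-X(t)z(t)\bigr)=1-\bigl(\lambda/\kappa+\sigma^2t^2/4\bigr)v^\top z(t)
$$

belongs to $\mathcal R$ and satisfies $R(t_*)=1$.

*Step 4: the residual.* For real $t$, put

$$
r_1=Ax+By,\qquad r_2=Bx+C^*z,\qquad r_3=Cy-v.
$$

Then

$$
Xz-v=r_3-CB^{-1}r_1+CB^{-1}AB^{-1}r_2.
$$

Since $\|C\|\leqslant2$, $\|B^{-1}\|\leqslant1$ and $\|A\|\leqslant1$ in the operator norm, $|R(t)|$ is at most three times the norm of $(r_1;r_2;r_3)$. Sum over the summands belonging to the $r$-regular fibers and use (4.2). This gives

$$
\mathrm{RES}^2\geqslant\tfrac19\cdot\tfrac12\cdot\tfrac12\,\mathrm e^{-10\vartheta k},
$$

which is (4.1). □

In both proofs below, the surrogates on the third space can be ignored. They are nonsingular and independent of $t$. Each of the other surrogates has the form (3.5) with $\pi\neq0$.

*Proof of Theorem 2.1.* Let $s=\nu q(q+1)/2$ be the number of free entries of $W$. Let $\Delta=Lq(D+1)$, which bounds the degree of the polynomial $P$ in Lemma 3.3. Given $N\geqslant1$, put

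$$
J=4DN,\qquad\tau=\frac1{J(\nu+2)},\qquad K=8s\Delta N.
$$

Let $\mathcal F$ consist of all fibers with this $\tau$ and with the following data:

- $b_0=1+j(\nu+2)\tau$ for some $j\in\{0,\dots,J-1\}$;
- every free entry of each $\nu W_l-\frac32I$ and each $\nu W_l'-\frac32I$ is one of $K$ equally spaced points of $[-1/(2q),1/(2q)]$.

These data satisfy the requirements of Section 3.1, and $\sigma\gtrsim N^{-(D+1)}$ by (3.1).

Consider one surrogate. The $J$ intervals $[b_0,b_{\nu-1}]$ are separated by gaps of length $3\tau$. Each root of $\pi$ is therefore at distance less than $\tau$ from at most one of them. Discard these intervals, which make up a fraction at most $D/J$. On each remaining interval,

$$
\nu^{-D}\leqslant|\pi(b_l)/\pi(b_0)|\leqslant\nu^D.
$$

So (3.6) holds after the surrogate is divided by $\pi(b_0)$, which does not move its singularities.

Fix a remaining interval. Lemmas 3.3 and 3.4 show that

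$$
\|Y\|_2\lesssim\frac{\|P\|}{|P(W)|}\lesssim K^{s\Delta}
$$

for all but a fraction $s\Delta/K$ of the choices of $W$. The same holds for $Y'$ and $W'$.

By Lemma 3.1, there is a number $r\in(0,1]$ that depends only on $D$ and $N$, satisfies $r\gtrsim N^{-s\Delta}$, and has the following property. Each surrogate is nonsingular for $|t|<2r$ on all but a fraction

$$
\frac DJ+\frac{2s\Delta}K=\frac1{2N}
$$

of the fibers. Hence, for every computation with at most $N$ steps, at least half of the fibers are $r$-regular.

Put $a=s\Delta+D+2$. The quantities in Lemma 4.1 satisfy

$$
\vartheta(Nd+2)\lesssim N^a\kappa^{-1/2}.
$$

Take $N=\lfloor\kappa^{1/(4a)}\rfloor$. The right-hand side then tends to zero as $\kappa\to\infty$. For large $\kappa$, Lemma 4.1 applies and gives $\mathrm{RES}>1/10$ for every computation with at most $N$ steps. The theorem follows with $c(D)=1/(4a)$. □

*Proof of the lower bound in Theorem 2.2.* Use the single fiber

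$$
b_0=1,\qquad\tau=1/\nu,\qquad W_l=W_l'=I/\nu,
$$

for which $\sigma\gtrsim1$. Let $M$ be a positive surrogate on the first or second space, and consider it at $t=0$.

A word of $M$ that contains $C$ is positive semidefinite and contributes nothing to $\pi$. Any other word has $i$ factors $A$ and $j\leqslant D$ factors $B$ or $B^\top$. It is bounded below by $\kappa^{-i}I$, and it contributes $\kappa^{-i}B^j$ to $\pi(B)$. Since $\pi\neq0$, we can scale $M$ so that $\pi(1)=1$. Then

$$
M(0)\succeq I,\qquad I\preceq\pi(B)\preceq2^DI.
$$

In particular, (3.6) holds. The Woodbury formula applied to (3.5) at $t=0$ gives

$$
U\begin{pmatrix}Y&0\\0&Y'\end{pmatrix}V=\pi(B)-\pi(B)M(0)^{-1}\pi(B).
$$

The right-hand side has norm at most $2^D+4^D$. The matrices $U$ and $V$ depend only on $D$. They have full column rank and full row rank, respectively, because the Vandermonde vectors $a_l$ span $\mathbb R^L$. Hence $\|Y\|_2,\|Y'\|_2\lesssim1$.

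By Lemma 3.1, the fiber is $r$-regular for every positive computation, with some $r\in(0,1]$ that depends only on $D$. For large $\kappa$ and any $N\geqslant1$, Lemma 4.1 gives a system on which every positive computation with at most $N$ steps satisfies

$$
\mathrm{RES}\geqslant\tfrac16\exp\bigl(-c_3(D)N/\sqrt\kappa\bigr).
$$

For $\varepsilon\leqslant1/10$ we have $\log(1/(6\varepsilon))>\frac15\log(1/\varepsilon)$. Take

$$
N=\Bigl\lfloor\frac{\sqrt\kappa\log(1/\varepsilon)}{5c_3(D)}\Bigr\rfloor,
$$

which is at least 1 for large $\kappa$. Then $\mathrm{RES}>\varepsilon$, and the lower bound follows. □

**Remark 4.1.** Both lower bounds remain valid if surrogates may also use the diagonal parts of matrices formed from the blocks, as in $B\operatorname{diag}(A)^{-1}B^\top$.

To see this, repeat some summands with zero right-hand side until their number is a power of two. Then $n=m$ and $p$ are powers of two, and $p$ divides $n$. Replace the blocks by $A\otimes I_n$, $B\otimes I_n$ and $C\otimes I_n$, and place the right-hand side on one copy.

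For $k$ a power of two, $\mathbb R^k\otimes\mathbb R^k$ has an orthonormal basis consisting of matrices $k^{-1/2}O$ with $O$ orthogonal. One may take for $O$ the products of cyclic shifts with the diagonal matrices given by the rows of a Hadamard matrix. In this basis every $M\otimes I_k$ has the constant diagonal $\operatorname{tr}(M)/k$. Use such bases in all three spaces, splitting the third into $n/p$ copies of $\mathbb R^p\otimes\mathbb R^p$. Every diagonal part is then a multiple of the identity, so it yields no new surrogates.

## 5. Conclusions

For two-by-two saddle-point problems, one solve with a quadratic polynomial in the blocks can replace the Schur complement in exact arithmetic. We have proved that for three-by-three problems no bounded number of solves of bounded degree can do so, even if $B$ and $C$ are well conditioned and all parameters are chosen with full knowledge of the system. For positive surrogates, the worst-case number of steps has order $\sqrt\kappa\log(1/\varepsilon)$. Within that class, further terms of bounded degree and better parameters can improve the worst case only by a constant factor.

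These are worst-case statements, and the dimension of the hard systems grows with $\kappa$. They do not exclude fast convergence on particular discretizations. They also do not cover incomplete factorizations, multigrid approximations, or solves with coupled block matrices. A guarantee that is uniform over the systems (1.1) must use operations outside the class studied here.

The exponent obtained in Theorem 2.1 is very small, and we do not claim that it is sharp. It remains open whether surrogates with coefficients of both signs can improve on the exponent $1/2$.
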